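# Minimax rates for sparse high dimensional time varying coefficient models with persistent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study time varying regressions with $p$ covariates and $s\ge2$ nonzero coefficient functions of smoothness $\beta$. The covariates are integrated or nearly integrated of a common, possibly fractional, order $d>1/2$. They are exogenous and have well conditioned, sub-Gaussian, short memory innovations. For $d\ne\beta+1$, and under a logarithmic growth condition, we determine the minimax rate up to constants, jointly in the sample size, the sparsity and the persistence. The rate does not depend on $p$. For random walks, $\beta=2$, $s\le n^{4/5}$ and polynomially growing $p$, the optimal integrated squared error has order $\max\{s^{29/25}n^{-32/25},s^{5/3}n^{-4/3}\}$. The rate is attained by a penalized local polynomial fit to averaged and differenced data, with tuning that depends on the model parameters. For integrated covariates with $d<\beta+1$ and polynomially growing $p$, we also obtain a necessary and sufficient condition on $s$ for uniformly consistent estimation.

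**Keywords and phrases:** Sparse estimation, time varying coefficient models, cointegration, fractional integration, group LASSO, minimax rate.

## 1. Introduction

Time varying coefficient models describe regression relationships that change gradually. In economics and finance they are often needed when there are many candidate covariates, of which only some matter. The covariates in these applications, such as prices, interest rates and measures of output, also tend to be highly persistent. This paper asks how accurately the coefficient functions can be estimated when high dimension and persistence occur together.

Lee and Mammen [9] developed penalized local linear smoothing for sparse varying coefficient models. Their time series theory verifies a compatibility condition for mixing covariates with bounded variances. Bodelet et al. [1] treat inference under a weakened form of local stationarity, and Klopp and Pensky [6] give a minimax theory for independent observations. In these settings, the covariates explore their distribution within each smoothing window.

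Persistent covariates are almost constant within a window. Time varying regressions on a fixed number of integrated covariates were studied by Park and Hahn [14], Phillips et al. [15] and Li et al. [10], who derive limit theory for particular estimators. Phillips et al. discovered that the local design matrix degenerates. For constant coefficients, Mei and Shi [11] analyze the LASSO with many unit root covariates, using a restricted eigenvalue bound that deteriorates with $s$. We know of no minimax theory for a growing number of time varying coefficients with persistent covariates.

Our first contribution is such a theory. Let the covariates be integrated of order $d>1/2$, with memory length $T\in[1,n]$. Under the assumptions of Section 3, and for $d\neq\beta+1$, the minimax integrated squared error has order $sh_n^{2\beta}$, where

$$
h_n=\min_{1\le\ell\le T}\ \max\left\{\big(n\ell^{2d-1}\big)^{-\frac1{2\beta+1}},\ \ \frac{\ell}{n}\Big(s\,(T/\ell)^{2d-1}\Big)^{\frac1{2\beta+1}},\ \ \frac{s\ell}{n}\right\}. \tag{1.1}
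$$

This formula connects independent covariates with nearly integrated processes, random walks and nonstationary fractional processes. The upper and lower bounds agree without logarithmic factors.

Our second contribution is a convex estimator that attains the rate. It applies a functional group LASSO, as in [9], after a filter that averages and differences the data. Related filters appear in pre-averaging [5] and in the work of Datta and Stein [2] on a constant slope under spatial confounding. Combining sparsity and smoothness penalties goes back at least to Meier et al. [12].

Our third contribution is the exact range of sparsity that permits uniformly consistent estimation, for integrated covariates with $d<\beta+1$ and polynomially growing $p$. The range is the same as for independent covariates up to $d=\beta+1/(4\beta+2)$, and it shrinks beyond that order.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

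## 2. Model and methodology

We observe $(\mathbf X_t,Y_t)$, $1\le t\le n$, where

$$
Y_t=\sum_{j=1}^pX_t^{(j)}m_j^0(t/n)+\epsilon_t,\qquad 
\mathbf X_t=\sum_{i=0}^{t-1}a_i\xi_{t-i},\qquad \sum_{i\ge0}a_iz^i=(1-\rho z)^{-d}. \tag{2.1}
$$

The order $d>1/2$ is fixed, while $\rho\in[0,1]$, $p$ and $s\ge2$ may depend on $n$. The choice $\rho=0$ gives $\mathbf X_t=\xi_t$, and $\rho=d=1$ gives unit root covariates. Put

$$T=\min\{n,1/(1-\rho)\},\qquad H=d-1/2,\qquad D=\lceil d\rceil .$$

Since $a_i\asymp\rho^i(1+i)^{d-1}$,

$$
\sum_{i<t}a_i^2\asymp T^{2H}\qquad\text{for } n/2\le t\le n. \tag{2.2}
$$

Fix $\beta,L>0$ and let $r=\lceil\beta\rceil-1$. The class $\mathcal M(s)$ consists of all $m=(m_1,\dots,m_p)^\top$ on $[0,1]$ with at most $s$ nonzero components, such that $|m_j^{(a)}|\le L$ for $0\le a\le r$ and

$$|m_j^{(r)}(z)-m_j^{(r)}(z')|\le L|z-z'|^{\beta-r}.$$

We write $|\cdot|$ for the Euclidean norm of a vector or sequence, and $\|f\|^2=\int_0^1|f|^2$.

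**Local polynomials.** Divide $(0,1]$ into cells $I_k=((k-1)/K,k/K]$, and put $|f|_k^2=K\int_{I_k}|f|^2$. Let $\mathcal P$ be the space of $\mathbb R^p$-valued functions that are polynomials of degree at most $r$ on each cell. Let $f_{j,k}$ be the polynomial that agrees with $f_j$ on $I_k$. Define

$$
P(f)=\sum_{j=1}^p\|f_j\|,\qquad J(f_j)=\max_{k<K}|f_{j,k+1}-f_{j,k}|_k,\qquad \mathcal J(f)=\sum_{j=1}^pJ(f_j)^2 .
$$

**The filter.** For an integer $\ell\ge1$, define weights by

$$
\sum_i\psi_iz^i=\ell^{-d-D-1/2}(1-z^\ell)^{r+2D}(1+z+\dots+z^{\ell-1})^{D+1}. \tag{2.3}
$$

In each cell, starting from its left end, form $M$ consecutive blocks of $(r+3D+1)\ell$ observations, where

$$M=\left\lfloor\frac{\lfloor n/K\rfloor}{(r+3D+1)\ell}\right\rfloor .$$

For a block $b$ starting at time $t_b$, put

$$
\Psi_b(Y)=\sum_t\psi_{t-t_b}Y_t,\qquad W_b(f)=\sum_t\psi_{t-t_b}\mathbf X_t^\top f(t/n).
$$

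**The estimator.** We take

$$
\hat m\in\operatorname*{argmin}_{f\in\mathcal P}\ \frac1{KM}\sum_b\{\Psi_b(Y)-W_b(f)\}^2+\lambda P(f)+\mathcal J(f). \tag{2.4}
$$

This is a second order cone program.

**Remark 2.1.** Denote the three terms in (1.1) by $h_1(\ell),h_2(\ell),h_3(\ell)$. Each is a restriction on the bandwidth when the data are used at time scale $\ell$.

- The *noise term* $h_1$ decreases in $\ell$, because slow movements of the covariates are large.
- The *leakage term* $h_2$ arises because a small, rapid variation of a coefficient is multiplied by the large level of its covariate. The product can imitate the movement of another covariate.
- The *dimension term* $h_3$ says that a window must contain order $s$ movements of duration $\ell$.

## 3. Theoretical properties

### 3.1. Upper bound

Let $\ell_n$ be a real number attaining the minimum in (1.1), and put $M_n=nh_n/\ell_n$. Note that $M_n\ge s$. We assume the following, for a fixed $\kappa\geq 3$.

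**(A1)** The errors $\epsilon_t$ and the coordinates of the $\xi_t$ are finite or $L_2$-convergent linear combinations of independent variables $e_i$ with $Ee_i=0$, $Ee_i^2=1$ and $E\exp(e_i^2/\kappa)\le2$.

**(A2)** The covariance matrix of $(\xi_1^\top,\dots,\xi_n^\top)^\top$ has smallest eigenvalue at least $1/\kappa$, and

$$\max_u\sum_v(1+|u-v|)^D\,\|E\xi_u\xi_v^\top\|_{\rm op}\le\kappa .$$

The covariance matrix of $(\epsilon_1,\dots,\epsilon_n)^\top$ has largest eigenvalue at most $\kappa$, and $E\xi_u\epsilon_t=0$ for all $u,t$.

**(A3)** $M_n/\log(np)\to\infty$ and $h_n\{\log(np)\}^{2r+3}\to0$.

Assumptions (A1) and (A2) allow serial correlation, correlation across covariates and covariances that change over time. The first part of (A3) holds whenever $s/\log(np)\to\infty$.

If $\rho=1$, $d<\beta+1$ and $p$ grows polynomially, then (A3) holds for all $2\le s\le n^{\min(1,\,2\beta+2-2d)-\delta}$, where $\delta>0$. Indeed, the choice $\ell=1$ shows that $h_n$ is polynomially small. Moreover, $h_n\ge h_2(\ell_n)$ and $\ell_n\le nh_n$ give $M_n\ge h_n^{-2H/(2\beta+1)}$.

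From now on, $c$ and $C$ denote positive constants depending only on $\beta,L,d,\kappa$.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $A,C$, depending only on $\beta,L,d,\kappa$, with the following property. Choose $\ell=\lfloor\ell_n\rfloor$, $K=\lfloor1/(Ah_n)\rfloor$ and $\lambda=\vartheta h_n^\beta$ with $\vartheta\ge C$. Then*

$$
\sup_{m^0\in\mathcal M(s)}\Pr\left(\|\hat m-m^0\|^2>C\vartheta^2sh_n^{2\beta}\right)\le \frac C\vartheta+o(1),
$$

*where the $o(1)$ term does not depend on $\vartheta$.*

**Remark 3.1.** If $h_n=h_3(\ell_n)$, the theorem holds without the condition $E\xi_u\epsilon_t=0$. Thus endogeneity does not affect the bound when the dimension term is active. This is shown at the end of Appendix A.3.

### 3.2. Lower bound

The *Gaussian model* is (2.1) with independent $\xi_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,1)$. It satisfies (A1) and (A2).

**Theorem 3.2.** *Consider the Gaussian model with $2\le s\le p$ and $d\ne\beta+1$. Suppose that $h_n\to0$ and $M_n/\log n\to\infty$. Then, for all large $n$,*

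$$
\inf_{\tilde m}\ \sup_{m^0\in\mathcal M(s)}\Pr\left(\|\tilde m-m^0\|^2\ge c\,sh_n^{2\beta}\right)\ge c,
$$

*where the infimum is over all estimators. The bound remains true if the active set is known.*

Hence, under (A1)–(A3) and for $d\ne\beta+1$, the minimax rate in probability is $sh_n^{2\beta}$. Not knowing the active set costs at most a constant factor.

### 3.3. Explicit rates and consistency

Finitely many intervals have a common point if they intersect pairwise. Apply this to $[1,T]$ and the sets $\{\ell:h_i(\ell)\le h\}$. For $d<\beta+1$, with $\ell_*=\{n^{2\beta}/(sT^{2H})\}^{1/(2\beta+1)}$, we obtain

$$
h_n=\max\left\{(nT^{2H})^{-\frac1{2\beta+1}},\ (n\ell_*^{2H})^{-\frac1{2\beta+1}},\ \Big(\frac{s^{2d-1}}{n^{2d}}\Big)^{\frac1{2\beta+2d}},\ \frac{(sT^{2H})^{\frac1{2\beta+1}}}{n},\ \frac sn\right\}.
$$

For $d>\beta+1$, the second and fourth entries are replaced by the single entry $(T/n)s^{1-\beta/H}$.

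For example, let $\beta=2$, let $p$ grow polynomially, and let $2\le s\le\min(p,n^{4/5})$. The minimax rates are as follows.

| Covariates | Rate of the squared error | Change of regime |
|---|---|---|
| $\rho=0$ | $sn^{-4/5}$ | none |
| $\rho=1,\ d=1$ | $\max\{s^{29/25}n^{-32/25},\ s^{5/3}n^{-4/3}\}$ | $s=n^{2/19}$ |
| $\rho=1,\ d=2$ | $\max\{s^{37/25}n^{-32/25},\ s^{5/2}n^{-2}\}$ | $s=n^{12/17}$ |

With integrated covariates the risk grows faster than linearly in $s$. Also, in this range, twice integrated covariates never give a better rate than random walks, although their variance is much larger.

**Corollary 3.1.** *Let $\rho=1$ and $1/2<d<\beta+1$. Let $2\le s\le p$, with $p$ growing at most polynomially, and put*

$$\gamma=\min\left\{\frac{2\beta}{2\beta+1},\ \frac{4\beta(\beta+1-d)}{4\beta+1}\right\}.$$

*In the Gaussian model, there is an estimator with $\|\tilde m-m^0\|\to0$ in probability, uniformly over $\mathcal M(s)$, if and only if $s=o(n^\gamma)$. Sufficiency holds under (A1) and (A2).*

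The exponent $\gamma$ tends to zero as $d$ increases to $\beta+1$. At that point the smoothness $H$ of the covariates exceeds $\beta$ by one half. Datta and Stein [2] found the same margin for the estimability of a constant slope under confounding.

## 4. Conclusion

Under the stated assumptions, a balance between noise, leakage and dimension determines the minimax rate, and a filtered group LASSO attains it. Several cases are not settled here. Our covariates share the same $d$ and $\rho$, and lagged responses are not covered. The tuning uses $\beta,s,d$ and $T$. For $d=\beta+1$ we have only the upper bound.

## Appendix

For a polynomial $f$ of degree at most $r$, we repeatedly use

$$\sup_{I_k}|f|\le C|f|_k,\qquad \sup_{I_k}|f'|\le CK|f|_k .$$

Inequalities for finitely many $e_i$ extend to the series in (A1) by $L_2$ approximation. In A.1–A.3 the tuning is that of Theorem 3.1, so $M\ge cAM_n$ for large $n$. The constants in Lemmas A.1 and A.2 do not depend on $A$. We write $b\in k$ when block $b$ lies in cell $k$.

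### A.1. The filtered covariates

Put $q_k(f)=M^{-1}\sum_{b\in k}W_b(f)^2$.

**Lemma A.1.** *For large $n$, and for $\mathbb R^p$-valued polynomials $f$ and $f^b$ of degree at most $r$:*

*(i) $\operatorname{Var}\big(\sum_bW_b(f^b)\big)\le C\sum_b\max_{t\in b}|f^b(t/n)|^2$.*

*(ii) $c_0|f|_k^2\le Eq_k(f)\le C|f|_k^2$, for a constant $c_0>0$.*

*(iii) $|E\{W_b(f)\mathbf X_t\}|\le C\ell^H|f|_k$ for $t\in b$ and $b\in k$.*

*Proof.* By continuity in $\rho$ we may assume $\rho<1$. For a sequence $g$ supported in $\{1,\dots,n\}$, let $\hat g(\omega)=\sum_tg_te^{\mathrm it\omega}$. Then

$$
\sum_tg_t^\top\mathbf X_t=\sum_{u=1}^nw_u^\top\xi_u,\qquad w_u=\sum_{i\ge0}a_ig_{u+i}\ \ (u\in\mathbb Z),\qquad \hat w=(1-\rho e^{-\mathrm i\omega})^{-d}\hat g. \tag{A.1}
$$

On $[-\pi,\pi]$ we have $c|\omega|\le|1-\rho e^{\mathrm i\omega}|\le T^{-1}+|\omega|$. By (A2) and the Schur test, the variance of (A.1) is of the same order as $\sum_{u=1}^n|w_u|^2$.

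Let $\nabla$ denote differencing. From (2.3),

$$
\max_i|\psi_i|\le C\ell^{-d-1/2},\qquad |\psi|\asymp\ell^{-d},\qquad |\nabla^D\psi|\le C\ell^{-d-D}. \tag{A.2}
$$

For the lower bound on $|\psi|$, use $\psi_i=\ell^{-d-D-1/2}\binom{i+D}{D}$ for $0\le i<\ell$. The filter annihilates polynomials of degree less than $r+2D$.

Suppose that $g$ is supported in the blocks, and that its restriction to each block annihilates polynomials of degree less than $m$. Then $g=\nabla^mG$, with $G$ supported in the same blocks and $|G|\le C\ell^m|g|$. Since $|\ell\omega|^{-2\alpha}\le1+|\ell\omega|^{-2m}$ for $0\le\alpha\le m$,

$$
\int_{-\pi}^\pi|\omega|^{-2\alpha}|\hat g|^2\le C\ell^{2\alpha}|g|^2,\qquad0\le\alpha\le m. \tag{A.3}
$$

(i) Apply (A.3) with $m=2D$, $\alpha=d$ and $g_t=\sum_b\psi_{t-t_b}f^b(t/n)$.

(ii) The upper bound follows from (i). For the lower bound, first take a constant vector $v$ and $g_t=\psi_{t-t_b}v$. Let $g'$ have Fourier transform $(1-\rho e^{\mathrm i\omega})^d\hat g$. Since $g'_u=0$ for $u<1$ and $w_u=0$ for $u>n$, Parseval's identity gives

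$$\sum_{u=1}^nw_u^\top g'_u=|g|^2 .$$

By $\ell\le T$ and (A.2),

$$|g'|^2\le C\ell^{-2d}\int(1+|\ell\omega|^{2D})|\hat g|^2\le C\ell^{-2d}|g|^2 .$$

The Cauchy–Schwarz inequality yields $EW_b(v)^2\ge c|v|^2$.

For general $f$, part (i) shows that $W_b(f)-W_b(f(t_b/n))$ has standard deviation at most $C|f|_k/M$. Also, $M^{-1}\sum_{b\in k}|f(t_b/n)|^2=(1+O(1/M))|f|_k^2$. Since $M\to\infty$, (ii) follows.

(iii) Take $g_u=\psi_{u-t_b}f(u/n)$, and move the time origin to $t$ when taking Fourier transforms. For $0\le a\le D$, the $a$-th derivative of $(1-\rho e^{-\mathrm i\omega})^{-d}$ is bounded by $C|\omega|^{-d-a}$. The sequence $(u-t)^{D-a}g_u$ annihilates polynomials of degree less than $D+a$. Leibniz's rule and (A.3) therefore give

$$\sum_u(u-t)^{2D}|w_u|^2\le C\ell^{2D+2d}|g|^2 .$$

With $\omega_u=(1+|u-t|/\ell)^D$, it follows that $\sum_u\omega_u^2|w_u|^2\le C|f|_k^2$. We also have $\sum_{u\le t}a_{t-u}^2/\omega_u^2\le C\ell^{2H}$ and $\omega_{u'}\le\omega_u(1+|u-u'|)^D$. By (A2) and the Schur test,

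$$
|E\{W_b(f)\mathbf X_t\}|\le\sum_{u=1}^n\sum_{u'=1}^t|w_u|\,\|E\xi_u\xi_{u'}^\top\|_{\rm op}\,a_{t-u'}\le C\ell^H|f|_k.\qquad\square
$$

### A.2. A restricted eigenvalue bound

A cell may contain only order $s$ blocks, which is too few for the usual restricted eigenvalue bound in every cell. We show that each support has few exceptional cells, and that the penalty $\mathcal J$ controls these. Put $Q(f)=K^{-1}\sum_kq_k(f)$.

**Lemma A.2.** *With probability tending to one,*

$$Q(f)+\mathcal J(f)\ge c\|f\|^2-CP(f)^2/M\qquad\text{for all }f\in\mathcal P .$$

*Proof.* We use the Hanson–Wright inequality [16]:

$$\Pr(|e^\top Be-\operatorname{tr}B|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|_{\rm op})\}.$$

*Step 1: exceptional cells.* Let $\Lambda=\lceil\log(np)\rceil$ and $s'=c'M$, for a small constant $c'$. For a set $S$ of at most $2s'$ coordinates, call cell $k$ *bad* if $|q_k(f)-Eq_k(f)|>c_0/2$ for some polynomial $f$ supported on $S$ with $|f|_k=1$. In that case the deviation exceeds $c_0/4$ at a point of a $1/4$-net of size at most $9^{2(r+1)s'}$.

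Fix $\Lambda$ cells, together with a net point and a sign for each. By Lemma A.1(i), the signed sum of the corresponding $q_k$ is a quadratic form in $e$ with operator norm at most $C/M$ and rank at most $\Lambda M$. It deviates from its mean by more than $\Lambda c_0/4$ with probability at most $2e^{-c\Lambda M}$. Hence the probability that some $S$ has at least $\Lambda$ bad cells is at most

$$2(np)^{2s'}(2K)^\Lambda\,9^{2(r+1)s'\Lambda}e^{-c\Lambda M}.$$

This tends to zero by (A3) if $c'$ is small. Likewise, the probability that some singleton has a bad cell is at most $CpKe^{-cM}\to0$. We exclude both events.

*Step 2: interpolation.* Let $\mathcal K$ be a set of $R$ consecutive cells containing $k$. Telescoping and extrapolation of polynomials give $|f_{j,k'}-f_{j,k}|_{k'}\le CR^{r+1}J(f_j)$ for $k'\in\mathcal K$. On the union of these cells, the squared supremum of $f_{j,k}$ is at most $C$ times its mean square. Therefore

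$$|f_j|_k^2\le C(K/R)\|f_j\|^2+CR^{2r+2}J(f_j)^2 .$$

Choose $R$ as a large constant multiple of $\Lambda$. Since $\Lambda^{2r+3}=o(K)$, any $\Lambda$ cells contribute at most $\|f_j\|^2/2+o(1)J(f_j)^2$ to $\|f_j\|^2$. Thus, if $f$ has at most $2s'$ nonzero coordinates, then for every set $S_0$ of coordinates,

$$
Q(f)\ge\sum_{j\in S_0}\Big\{\frac{c_0}4\|f_j\|^2-o(1)J(f_j)^2\Big\}. \tag{A.4}
$$

*Step 3: general $f$.* We use random sparsification, as in Oliveira [13]. For $f\ne0$, put $\pi_j=\min\{1,s'\|f_j\|/P(f)\}$ and $S_0=\{j:\pi_j=1\}$. Independently over $j$, let $\tilde f_j=f_j/\pi_j$ with probability $\pi_j$, and $\tilde f_j=0$ otherwise.

Then $\tilde f$ agrees with $f$ on $S_0$. With probability at least $1/2$ it has at most $2s'$ nonzero coordinates. Let $\tilde E$ be the expectation over this sampling. By (A.4) and the bound for singletons,

$$
\frac{c_0}8\sum_{j\in S_0}\|f_j\|^2-o(1)\mathcal J(f)\le\tilde EQ(\tilde f)\le Q(f)+C\sum_{0<\pi_j<1}\frac{\|f_j\|^2}{\pi_j}\le Q(f)+\frac{CP(f)^2}{s'}.
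$$

Finally, $\sum_{j\notin S_0}\|f_j\|^2\le P(f)^2/s'$. $\square$

### A.3. Proof of Theorem 3.1

The following comparison uses the decoupling argument of Krahmer et al. [7].

**Lemma A.3.** *Let $\mathcal B$ be a bounded set of square matrices, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. Then*

$$E\sup_{B\in\mathcal B}|e^\top Be-\operatorname{tr}B|\le CE\sup_{B\in\mathcal B}|\zeta^\top B\zeta'|.$$

*Proof.* We use the contraction principle [8, Lemma 4.6]. If two sequences of independent symmetric variables satisfy $\Pr(|U_i|>x)\le C\Pr(|V_i|>x)$ for all $x>0$, with $C\geq1$, then $E\|\sum U_iv_i\|\le CE\|\sum V_iv_i\|$ for vectors $v_i$ in any normed space.

By decoupling [3, Theorem 8.11], the off-diagonal part contributes at most $4E\sup_B|e^\top Be'|$, where $e'$ is an independent copy of $e$. Symmetrization and contraction replace first $e$ and then $e'$ by Gaussian vectors.

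In the diagonal part $\sum_iB_{ii}(e_i^2-1)$, the same two steps replace $e_i^2-1$ by $\zeta_i\zeta_i'$. The resulting sum is the conditional expectation of $\zeta^\top B\zeta'$ given $(\zeta_i\zeta_i')_i$. Jensen's inequality completes the proof. $\square$

*Proof of Theorem 3.1.* Let $m^*\in\mathcal P$ consist of the Taylor polynomials of $m^0$ of degree $r$ at the cell midpoints. It has at most $s$ nonzero coordinates, and

$$\sup_z|m^*(z)-m^0(z)|^2+\mathcal J(m^*)\le Csh_n^{2\beta}.$$

Let $m^b$ be the Taylor polynomial of $m^0$ at $t_b/n$. Then $\Psi_b(Y)-W_b(m^*)=U_b+R_b$, where

$$U_b=\Psi_b(\epsilon)+W_b(m^0-m^b),\qquad R_b=W_b(m^b-m^*).$$

By Lemma A.1(i), the mean $\bar R^2$ of the $R_b^2$ satisfies $E\bar R^2\le Csh_n^{2\beta}$.

On block $b$ we have $|m^0-m^b|\le C\sqrt s(\ell/n)^\beta$. Also $\sum_i|\psi_i|\le C\ell^{-H}$. Thus (2.2) gives

$$
EU_b^2\le C\tau^2,\qquad\tau^2=\ell^{-2d}+s(T/\ell)^{2H}(\ell/n)^{2\beta}\le C(n/\ell)h_n^{2\beta+1}. \tag{A.5}
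$$

The leakage $W_b(m^0-m^b)$ can be too large to be treated as a bias. It is, however, almost uncorrelated with the filtered covariates. Put $G(f)=(KM)^{-1}\sum_bU_bW_b(f)$. Exogeneity and Lemma A.1(iii) imply, for each $f\in\mathcal P$,

$$
|EG(f)|\le C\sqrt s(\ell/n)^\beta\|f\|\le C\sqrt s\,h_n^\beta\|f\|. \tag{A.6}
$$

Let $Z$ be the supremum of $|G(f)-EG(f)|$ over $f\in\mathcal P$ with one nonzero coordinate and $\|f\|\le1$. By Lemma A.3, when bounding $EZ$ we may replace $(U_b)$ and $(W_b)$ by independent Gaussian families with the same respective covariances.

Condition on $(U_b)$. For each coordinate, the supremum is then the norm of a Gaussian vector, indexed by an orthonormal basis with $r+1$ functions per cell. By Lemma A.1(i), the covariance matrix of this vector has trace at most $C(KM^2)^{-1}\sum_bU_b^2$ and operator norm at most $C(KM)^{-1}\max_bU_b^2$. Gaussian concentration and $E\max_bU_b^2\le C\tau^2\log n$ give

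$$EZ\le\frac{C\tau}{\sqrt M}\left(1+\sqrt{\frac{\log n\,\log(2p)}{K}}\right)\le Ch_n^\beta ,$$

where the last step uses (A3) and (A.5).

Take $\vartheta$ larger than a suitable constant. With probability at least $1-C/\vartheta-o(1)$, the conclusion of Lemma A.2 holds, $Z\le\lambda/4$ and $\bar R^2\le s\lambda^2$. Put $\Delta=\hat m-m^*$. Comparing (2.4) at $\hat m$ and at $m^*$ gives

$$\tfrac12Q(\Delta)+\mathcal J(\hat m)\le2G(\Delta)+2\bar R^2+\lambda\{P(m^*)-P(\hat m)\}+\mathcal J(m^*).$$

We insert $\mathcal J(m^*)\le s\lambda^2$ and

$$
\begin{aligned}
G(\Delta)&\le\lambda P(\Delta)/4+\lambda\sqrt s\|\Delta\|,\\
P(m^*)-P(\hat m)&\le2\sqrt s\|\Delta\|-P(\Delta),\\
\mathcal J(\Delta)&\le2\mathcal J(\hat m)+2\mathcal J(m^*).
\end{aligned}
$$

This yields

$$Q(\Delta)+\mathcal J(\Delta)+\lambda P(\Delta)\le8\lambda\sqrt s\|\Delta\|+8s\lambda^2 .$$

If $\|\Delta\|\ge\lambda\sqrt s$, then $P(\Delta)\le16\sqrt s\|\Delta\|$, and Lemma A.2 gives

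$$(c-Cs/M)\|\Delta\|^2\le16\lambda\sqrt s\|\Delta\| .$$

The constants in this display do not depend on $A$, and $M\ge cAs$. For large $A$ we conclude that $\|\Delta\|\le C\lambda\sqrt s$. This proves the theorem. $\square$

Exogeneity was used only in (A.6). Without it, the Cauchy–Schwarz inequality adds $C\ell^{-d}\|f\|$ to that bound. If $h_n=h_3(\ell_n)$, then $\ell_n^{-2d}\le M_nh_n^{2\beta}=sh_n^{2\beta}$. This proves Remark 3.1.

### A.4. Proof of Theorem 3.2

We use a directional form of the van Trees inequality; see Gill and Levit [4].

**Lemma A.4.** *Given $\theta$, let $Y\sim N(\mathbb D\theta,I)$ for a fixed matrix $\mathbb D$. Let the $\theta_i$ be independent, with densities $\delta_i^{-1}\cos^2\{\pi\theta_i/(2\delta_i)\}$ on $[-\delta_i,\delta_i]$. For every bounded estimator and every vector $v$ with $v_1=1$,*

$$E(\hat\theta_1-\theta_1)^2\ge1/\mathcal C(v),\qquad\mathcal C(v)=|\mathbb Dv|^2+\pi^2\sum_iv_i^2/\delta_i^2 .$$

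*Proof.* Let $S$ be the derivative in direction $v$ of the log joint density of $(Y,\theta)$. Integration by parts gives $E\{(\hat\theta_1-\theta_1)S\}=1$, and $ES^2=\mathcal C(v)$. Apply the Cauchy–Schwarz inequality. $\square$

We call the two parts of $\mathcal C(v)$ the *data cost* and the *prior cost*. The lemma will be applied conditionally on the covariates. The direction $v$ may depend on them, although the prior does not.

Let $x_t$ be one coordinate of $\mathbf X_t$ in the Gaussian model. Extend it to real $t\in[0,n]$ by Lagrange interpolation from the $D$ nearest observation times. For an interval $I\subset[0,n]$, let $L_Ix$ be the polynomial of degree less than $D$ that interpolates $x$ at the midpoints of $D$ equal parts of $I$. Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable or vector, and put $\eta=\min(H,1)/2$.

**Lemma A.5.** *For $t\in I$ and $t'\in[0,n]$,*

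$$
\|x_t\|_2\le CT^H,\qquad\|x_t-L_Ix(t)\|_2\le C(1+|I|)^H,\qquad\|x_t-x_{t'}\|_2\le CT^H\Big(\frac{1+|t-t'|}T\Big)^\eta .
$$

*Proof.* The first bound follows from (2.2).

For the second, write $x_t-L_Ix(t)=\sum_ug_ux_u$. Here $\sum_u|g_u|\le C$, the support of $g$ has diameter at most $C(1+|I|)$, and $g$ annihilates polynomials of degree less than $D$. Thus $|\hat g(\omega)|\le C\min\{1,((1+|I|)|\omega|)^D\}$. By (A.1), the variance is at most $C\int|\omega|^{-2d}|\hat g|^2\le C(1+|I|)^{2H}$.

For the third, we may assume $u=1+|t-t'|\le T$. Choose an interval $I$ of length $\sqrt{uT}$ containing both points. The derivative of $L_Ix$ has $L_2$ norm at most $CT^H/|I|$ on $I$. Hence $\|x_t-x_{t'}\|_2\le C(uT)^{H/2}+CT^H\sqrt{u/T}$. $\square$

*Proof of Theorem 3.2.* In this proof, put

$$\ell=\ell_n,\qquad K=\lceil16(D+1)/h_n\rceil,\qquad h=1/K,\qquad N=nh .$$

Thus $h\asymp h_n$ and $N/\ell\to\infty$.

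**Step 1: four cases.** Call $h_i$ *active* if $h_i(\ell)=h_n$. If $\ell>1$, some decreasing $h_i$ is active. If $\ell<T$, some increasing $h_i$ is active. The function $h_2$ increases for $d<\beta+1$ and decreases for $d>\beta+1$, and $h_2(T)<h_3(T)$. Hence at least one of the following cases holds, and we fix one.

- (I) $\ell=T$ and $h_1$ is active.
- (II) $h_3$ is active, and either $\ell=1$ or $h_1$ is active.
- (III) $d<\beta+1$, $h_2$ is active, and either $\ell=1$ or $h_1$ is active.
- (IV) $d>\beta+1$, and $h_2$ and $h_3$ are active.

Activity of $h_1$, $h_2$ and $h_3$ implies, respectively,

$$
N\ell^{2H}\asymp h^{-2\beta},\qquad s(T/\ell)^{2H}=M_n^{2\beta+1},\qquad s=M_n. \tag{A.7}
$$

**Step 2: the prior.** Split the first $s$ coordinates into sets $S_1$ and $S_2$ of sizes $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$. All other coefficients are zero. On cell $k$, use the local coordinate $\sigma=Kz-k+1$. Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)$, with $0\le\chi\le1$. For $j\in S_1$, set

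$$m_j=\theta_{jk}\chi(\sigma)\quad\text{on cell }k,\qquad|\theta_{jk}|\le\delta_0=c_1h^\beta .$$

In cases (I) and (II), set $m_j=0$ for $j\in S_2$.

In cases (III) and (IV), let $B$ be the cardinal B-spline of order $\mu=r+3$, with support $[0,\mu]$. Put $B_{\nu i}(\sigma)=B(2^\nu\sigma-i)$ for $-\mu<i<2^\nu$, and $N_\nu=2^{-\nu}N$.

In case (III) with $\ell>1$, define $\bar\nu$ by $\ell/2<N_{\bar\nu}\le\ell$. Otherwise let $\bar\nu$ be the first index with $\mu N_{\bar\nu}<1$; we call this the *exact* choice. For $j\in S_2$, set

$$m_j=\chi(\sigma)\sum_{\nu=0}^{\bar\nu}\sum_i\sum_{a=0}^{D'}\theta_{jk\nu ia}(2^\nu\sigma-i)^aB_{\nu i}(\sigma)\quad\text{on cell }k,\qquad|\theta_{jk\nu ia}|\le\delta_\nu .$$

Here $D'=D\lceil H/\eta\rceil$ and, for $\nu\ge1$,

$$\delta_\nu=c_1(N_\nu/n)^\beta\min(N_\nu/\ell,\ \ell/N_\nu)^\varepsilon,\qquad\varepsilon=\tfrac12\min(1,|d-\beta-1|).$$

Give all parameters independent priors as in Lemma A.4. For $a\le r+1$, the $a$-th derivative of the level $\nu$ part is bounded by $C\delta_\nu(n/N_\nu)^a$. Its Hölder norm is therefore at most $C\delta_\nu(n/N_\nu)^\beta$. These bounds sum to at most $Cc_1$. So the prior is supported in $\mathcal M(s)$ if $c_1$ is small.

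Fix $j\in S_1$ and a cell $k$ contained in $[1/2,1]$. We identify the cell with a time interval of length $N$. We shall find a direction $v$ whose $\theta_{jk}$ coordinate is one, and an event $\mathcal E$ determined by the covariates, such that

$$
\Pr(\mathcal E)\ge1/2,\qquad E\{\mathcal C(v)1_{\mathcal E}\}\le Ch^{-2\beta}. \tag{A.8}
$$

**Step 3: cancellation by many covariates.** We choose the entries $u=(u_i)_{i\in S_1}$ of $v$ at the parameters $\theta_{ik}$, with $u_j=1$. Put

$$y_t=1\{|u|^2\le8\}\sum_{i\in S_1}u_iX_t^{(i)}.$$

In cases (I) and (III), let $u$ be the $j$-th unit vector.

In cases (II) and (IV), we have $s=M_n\to\infty$. Divide the cell into $\lceil N/\ell\rceil$ equal half-open intervals $I$. We require $L_I(\sum_iu_iX^{(i)})=0$ for each of them. If $\ell=1$, we also require $\sum_iu_iX_t^{(i)}=0$ at all integer times in the cell. In total there are at most $(D+1)\lceil N/\ell\rceil\le s/8$ constraints.

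After orthonormalizing these linear functionals of the process, the constraints read $\Gamma u=0$, where $\Gamma$ is a $q\times s_1$ standard Gaussian matrix with $q\le s/8$. Choose the shortest solution with $u_j=1$. The formula for the mean of an inverse Wishart matrix gives

$$E|u|^2=1+q/(s_1-q-2)\le2,\qquad\text{so}\qquad\Pr(|u|^2>8)\le1/4 .$$

Given $\Gamma$, the conditional means of the $X^{(i)}$ cancel in $y$, because $\Gamma u=0$. Thus $y$ is conditionally centered Gaussian, with covariance at most eight times that of $x$.

In every case, therefore, $y$ obeys the bounds of Lemma A.5 in each fixed $L_q$ norm. In cases (I), (II) and (IV), we also have $\|y_t\|_q\le C_q\ell^H$ throughout the cell.

In cases (I) and (II), take $\mathcal E=\{|u|^2\le8\}$ and let all other entries of $v$ be zero. On $\mathcal E$, the prior cost is at most $Ch^{-2\beta}$. The data cost is zero in case (II) with $\ell=1$. Otherwise its expectation on $\mathcal E$ is at most $CN\ell^{2H}\le Ch^{-2\beta}$. This proves (A.8) in these two cases.

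**Step 4: cancellation by leakage.** Now consider (III) and (IV). Put

$$\tilde x_t=s_2^{-1/2}T^{-H}(X_t^{(i)})_{i\in S_2}.$$

By (2.2) and the bound $\Pr(\chi_q^2\le\delta q)\le(e\delta)^{q/2}$ for $0<\delta<1$, there is $c_2>0$ such that

$$
\Pr(|\tilde x_t|<2c_2)\le e^{-s}\qquad\text{for integers }t\ge n/2. \tag{A.9}
$$

Fix an integer time $t_0$ in the cell, and let $\mathcal E=\{|u|^2\le8,\ |\tilde x_{t_0}|\ge2c_2\}$. Then $\Pr(\mathcal E)\ge1/2$.

Let $F(x)$ be $x/|x|^2$ multiplied by a smooth radial cutoff with values in $[0,1]$, which vanishes near zero and equals one for $|x|\ge c_2$. The map $F$ and its derivatives of each fixed order are bounded in operator norm, uniformly in $s_2$. Define

$$\phi(t)=T^{-H}y_tF(\tilde x_t).$$

Whenever $|\tilde x_t|\ge c_2$, the coefficient vector $-s_2^{-1/2}\phi(t)$ on $S_2$ cancels $y_t$ exactly. We approximate $\phi$ by the functions used in the prior.

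Let $\bar\ell=T$ in case (III) and $\bar\ell=\ell$ in case (IV). For each subinterval $I$ of the cell there is a random polynomial $\Pi_I$, of degree at most $D'$, such that

$$
\sup_{t\in I}\|\phi(t)-\Pi_I(t)\|_4\le C\{\min(1+|I|,\bar\ell)/T\}^H. \tag{A.10}
$$

If $|I|>\bar\ell$, take $\Pi_I=0$. Otherwise fix $t'\in I$, put $a=\lceil H/\eta\rceil$, and let $F_0$ be the Taylor polynomial of $F$ of degree $a-1$ at $\tilde x_{t'}$. Then

$$|F(\tilde x_t)-F_0(L_I\tilde x(t))|\le C|\tilde x_t-L_I\tilde x(t)|+C|L_I\tilde x(t)-\tilde x_{t'}|^a .$$

By Lemma A.5 and Gaussian moment bounds, the right side has $L_8$ norm at most $C\{(1+|I|)/T\}^H$. Hölder's inequality gives (A.10) for $\Pi_I=T^{-H}(L_Iy)\,F_0(L_I\tilde x)$.

Let $\Pi_{\nu i}$ be this polynomial for the part of the cell on which $B_{\nu i}$ is supported. Under the exact choice, each such interval at level $\bar\nu$ contains at most one integer time. Add a constant to $\Pi_{\bar\nu i}$ so that it equals $\phi$ at that time. This preserves (A.10).

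Put $\phi_\nu=\sum_i\Pi_{\nu i}B_{\nu i}$. The $B_{\nu i}$ form a partition of unity on the cell. Under the exact choice, $\phi_{\bar\nu}=\phi$ at all integer times in the cell. Otherwise $\|\phi(t)-\phi_{\bar\nu}(t)\|_4\le C(\ell/T)^H$.

The refinement equation is $B(\sigma)=\sum_{a=0}^\mu\alpha_aB(2\sigma-a)$, with $\alpha_a=2^{1-\mu}\binom\mu a$. The even and the odd weights each sum to one. Hence

$$\phi_\nu-\phi_{\nu-1}=\sum_iB_{\nu i}\sum_{i'}\alpha_{i-2i'}(\Pi_{\nu i}-\Pi_{\nu-1,i'}).$$

For nonzero weights the supports are nested. By (A.10) and equivalence of norms on polynomials, each vector coefficient of $(2^\nu\sigma-i)^aB_{\nu i}$ in this expression has $L_2$ norm at most $C\{\min(N_\nu,\bar\ell)/T\}^H$. The coefficients of $\phi_0$ have $L_2$ norm at most $C$.

The entries of $v$ for $S_2$ on cell $k$ are defined as $-s_2^{-1/2}$ times these coefficients. All remaining entries are zero.

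**Step 5: the prior cost.** On $\mathcal E$, the vector $u$ and level zero contribute at most $Ch^{-2\beta}$ in expectation. By (A.7), level $\nu\ge1$ contributes at most

$$
\frac{CN}{sN_\nu\delta_\nu^2}\Big(\frac{\min(N_\nu,\bar\ell)}T\Big)^{2H}\le Ch^{-2\beta}\,w^{-2\beta-1}\min(w,\bar\ell/\ell)^{2H}\max(w,1/w)^{2\varepsilon},\qquad w=N_\nu/\ell .
$$

Note that $2H-2\beta-1=2(d-\beta-1)$. In case (III), $w$ is bounded below and the factor depending on $w$ is at most a constant times a negative power of $w$. In case (IV), this factor is a positive power for $w\le1$ and a negative power for $w>1$. Since $w$ runs over a geometric sequence, the total is at most $Ch^{-2\beta}$ in both cases.

**Step 6: the data cost.** On $\mathcal E$, the entry of $\mathbb Dv$ at an integer time $t$ in the cell is $\chi(\sigma)$ times

$$y_t\{1-\tilde x_t^\top F(\tilde x_t)\}+T^H\tilde x_t^\top\{\phi(t)-\phi_{\bar\nu}(t)\}.$$

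The second term vanishes under the exact choice. Otherwise $h_1$ is active, and this term contributes at most $CN\ell^{2H}\le Ch^{-2\beta}$ to the expected cost.

The first term contributes at most $CNT^{2H}\varpi^{1/2}$, where $\varpi$ is the maximum of $\Pr(\mathcal E,\ |\tilde x_t|<c_2)$ over the integer times in the cell. By (A.9), Lemma A.5 and Markov's inequality,

$$\varpi\le\min\{e^{-s},\ C_a(N/T)^a\}\qquad\text{for every }a>0 .$$

In case (IV), $s/\log n\to\infty$, so $NT^{2H}\varpi^{1/2}\to0$.

In case (III), put $\alpha=(2\beta+1)/(2H)-1>0$. By (A.7), $N/T\le s^{1/(2H)}M_n^{-\alpha}$. So either $s\ge M_n^{\alpha H}$ or $N/T\le M_n^{-\alpha/2}$. In both situations, $\varpi\le C_aM_n^{-a}$ for every $a>0$. Therefore

$$NT^{2H}\varpi^{1/2}\le\ell^{2H+1}M_n^{2\beta+2}\varpi^{1/2}\le C\ell^{2H+1}\le Ch^{-2\beta}.$$

The last inequality is immediate if $\ell=1$. Otherwise it follows from $\ell\le N$ and (A.7). This completes the proof of (A.8).

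**Step 7: conclusion.** Given an estimator $\tilde m$, project $\tilde m_j$ onto the bump of cell $k$, and clip the coefficient to $[-\delta_0,\delta_0]$. Call the result $\hat\theta_{jk}$. For $j\in S_1$ and cells in $[1/2,1]$, Lemma A.4 and (A.8) give

$$E(\hat\theta_{jk}-\theta_{jk})^2\ge E\{1/\mathcal C(v)\}\ge\frac{\Pr(\mathcal E)^2}{E\{\mathcal C(v)1_{\mathcal E}\}}\ge ch^{2\beta}.$$

By Bessel's inequality,

$$\|\tilde m-m^0\|^2\ge\mathcal L:=h\|\chi\|^2\sum_{j\in S_1}\sum_k(\hat\theta_{jk}-\theta_{jk})^2 .$$

We have shown that $E\mathcal L\ge csh^{2\beta}$, and clipping ensures $\mathcal L\le Csh^{2\beta}$. Hence $\mathcal L\ge csh^{2\beta}/2$ with probability bounded away from zero. The supremum over $\mathcal M(s)$ is at least this prior average. $\square$

### A.5. Proof of Corollary 3.1

Since $h_2$ and $h_3$ are increasing,

$$\max\{h_2(1),h_3(1)\}\le h_n\le\max\{h_1(1),h_2(1),h_3(1)\}.$$

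With $T=n$, the three values of $sh_i(1)^{2\beta}$ are

$$sn^{-2\beta/(2\beta+1)},\qquad\big(s^{4\beta+1}n^{-4\beta(\beta+1-d)}\big)^{1/(2\beta+1)},\qquad s^{2\beta+1}n^{-2\beta}.$$

Thus $sh_n^{2\beta}\to0$ if $s=o(n^\gamma)$, and $sh_n^{2\beta}\asymp1$ if $s\asymp n^\gamma$. For $n^{\gamma/2}\le s=O(n^\gamma)$, condition (A3) holds, because $M_n\ge s$ and $h_n=O(s^{-1/(2\beta)})$.

If $s=o(n^\gamma)$, apply Theorem 3.1 with sparsity bound $\max(s,\lceil n^{\gamma/2}\rceil)$ and let $\vartheta\to\infty$ slowly. That theorem does not require the sparsity bound to be at most $p$.

Otherwise $s\ge\delta n^\gamma$ along a subsequence, for some $\delta>0$. Theorem 3.2, applied to $\mathcal M(\lfloor\delta n^\gamma\rfloor)\subset\mathcal M(s)$, excludes uniform consistency. $\square$
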